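\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\SO}{\mathrm{SO}(3)}
\newcommand{\Exp}{\mathrm{Exp}}
\newcommand{\z}{\mathbf{z}}
\begin{document}
\title{Hybrid Visual Servoing for Any Point Geometry: Closed-Form Regions of Attraction and Almost-Global Convergence with an Added Attitude Term}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hybrid visual servoing descends the sum of an image error and a pose error of weight $\rho$. Its known region-of-attraction theorem assumes that a sublevel set contains no spurious critical point, and this has been checked by computer, one geometry and one weight at a time. We prove the hypothesis below a closed-form level, for every point geometry and every weight. Above an explicit weight the level is $2\rho-O(1)$. With a depth barrier, every start below this level converges, and the level is optimal up to a constant independent of $\rho$. We also give a closed-form weight that excludes spurious minima above a depth floor and up to a given tilt of the optical axis below $90^\circ$. This weight is quadratic in the image size of a small target, which is the best possible order. Finally, we add to the barrier potential a term that acts only beyond a chosen angle. If its gain is large enough, the camera keeps all features in view and reaches the goal from almost every visible pose above the depth floor. For a circular image this holds above the closed-form weight; for a rectangular image it holds at every weight if the chosen angle is small enough. Without such a term, convergence can fail on an open set at all large weights. All results concern continuous time and exact measurements.
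\end{abstract}

\section{Introduction}\label{sec:intro}
A visual servo moves a camera until its view matches a recorded one~\cite{chaumette2006}. Image-based control descends the feature error and can stop at a wrong pose~\cite{chaumette1998,colotti2024}. Position-based control descends the pose error and can lose sight of the target. Weighted hybrid laws descend a sum of the two errors in order to avoid both failures~\cite{hafez2007,kermorgant2014}.

Abdul Hafez~\cite{hafez2026} analysed such a law as a gradient flow. His Theorem~3 gives convergence from a sublevel set under two conditions: the level is too low for the camera to approach an object point, and the set contains no critical point except the goal. He certified the second condition for seven pairs of a geometry and a weight, by interval searches over $5\times10^7$ to $8\times10^8$ boxes each. For the version with a barrier, the condition was tested numerically. His weight threshold~\cite[Thm.~1]{hafez2026} holds for any geometry, but on a region that need not be forward invariant. Two questions remain: up to which level is the condition true in general, and can convergence be guaranteed on the whole visible set?

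We address both by differentiating the cost along one explicit camera twist, along which the features move almost radially with respect to their desired positions. No proof uses a computer. The contributions are:
\begin{enumerate}
\item \emph{Weight thresholds} (Section~\ref{sec:threshold}). Above a closed-form weight $\rho_*$, no spurious minimum has its depths above a given floor and its tilt below a given angle less than $90^\circ$. Translation, roll and features are unrestricted. A second threshold covers all tilts when the features are bounded. It needs no depth floor and is always below the closed form of~\cite{hafez2026}.
\item \emph{Region of attraction} (Section~\ref{sec:roa}). For the unmodified law, the hypothesis on critical points holds below an explicit level $c_*(\rho)$, for every geometry and weight. Above an explicit weight, $c_*=2\rho-O(1)$. With the depth-only barrier of~\cite{hafez2026}, every start below $c_*$ converges.
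\item \emph{Almost-global convergence with visibility} (Section~\ref{sec:global}). After an attitude term of sufficiently large gain is added to the barrier potential, almost every visible start above the depth floor converges, for any geometry. For a circular image we need $\rho>\rho_*$, and the law is unchanged up to the chosen tilt. For a rectangular image any weight is allowed, but the term must start at a sufficiently small rotation.
\item \emph{Sharpness} (Section~\ref{sec:sharp}). The leading term $2\rho$, the order of $\rho_*$ for small targets and the angle $90^\circ$ cannot be improved in general. Neither barrier law of~\cite{hafez2026} converges almost globally for all geometries, however large the weight.
\end{enumerate}
Section~\ref{sec:discussion} states the limits of these results, including the small weights at which the interval certificates reach higher levels than our formula.

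\section{Related Work}\label{sec:related}
\paragraph*{Equilibria of image-based and hybrid laws} Colotti et al.~\cite{colotti2024} determined the equilibria of image-based control for benchmark targets. In~\cite{fold2026}, their minima are followed numerically in the pose weight until they disappear. Sampled-data weight schedules are certified from small boxes of starts in~\cite{sampled2026}. The closest work is~\cite{hafez2026}, from which we take the cost, the law, the escape level and the barrier function.

\paragraph*{Navigation functions} Almost-global convergence by a potential that excludes obstacles is the method of Rimon and Koditschek~\cite{rimon1992}. Cowan et al.~\cite{cowan2000,cowan2002} brought it to visual servoing through a change of coordinates to a model space; their rigid-body construction uses coplanar features and a conservative subset of the visible set. Cowan and Chang~\cite{cowan2005} treat a marked sphere. Those works also handle self-occlusion, which we do not. Karimian and Tron~\cite{karimian2020} obtain almost-global homing in position under a field-of-view constraint when the orientation is known. Our Theorem~\ref{thm:global} applies to arbitrary point sets and keeps the hybrid cost.

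\paragraph*{Borrowed ideas} Lemma~\ref{lem:twist} is a rigid-motion version of the fact behind the quasiconvexity of reprojection errors~\cite{kahl2008}: a point that moves on a line has an image that moves on a line. Motion about the optical axis is treated separately in~\cite{corke2001}. The passage from strict saddles to almost-sure convergence follows~\cite{lee2019}. Section~\ref{sec:sharp} uses the topological obstruction of~\cite{bhat2000} and the two-fold pose ambiguity of planar targets~\cite{schweighofer2006}.

\section{Hybrid Cost and a Test Twist}\label{sec:formulation}
\subsection{Configuration space and law}
The points $P_1,\dots,P_n$, $n\ge1$, and the pose $x=(T,R)$ are expressed in the desired camera frame, so the goal is $x^*=(0,I)$. Depths $Z_i$ and features $s_i=(x_i,y_i)$ are defined by
\[
q_i=R^\top(P_i-T)=Z_im_i,\qquad m_i=(s_i,1).
\]
A star marks a value at the goal. We assume $Z_i^*>0$ and take the mean desired depth as the unit of length. Let $M$ be the set of poses with all $Z_i>0$. A twist $\xi=(v,\omega)$ acts by $\dot T=Rv$, $\dot R=R[\omega]_\times$, so that
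\begin{equation}\label{eq:kin}
\dot q_i=-v-\omega\times q_i,\qquad \dot s_i=\Pi(s_i)\dot q_i/Z_i,\qquad \Pi(s)=[\,I_2\ \ {-s}\,].
\end{equation}
We stack these equations as $\dot s=L\xi$. Write $R=\Exp(\theta u)$, with $\theta\in[0,\pi]$ and a unit axis $u=(\bar u,u_3)$, $\bar u\in\R^2$. We use throughout
\[
e_i=s_i-s_i^*,\qquad \kappa=1-\cos\theta,\qquad k_i=Z_i^*/Z_i,\qquad \sigma=\sum_i\|s_i^*\|^2 .
\]
The hybrid cost of weight $\rho>0$ is
\begin{equation}\label{eq:cost}
E_\rho=\tfrac12\|e\|^2+\rho P,\qquad P=\tfrac12\|T\|^2+1-\cos\theta .
\end{equation}
Along any twist, $\dot P=T^\top Rv+\sin\theta\,u^\top\omega$. The \emph{law} of a potential with body gradient $g$ is
\begin{equation}\label{eq:law}
\xi=-\lambda G^{-1}g,\qquad G=L^\top L+\rho I,\qquad\lambda>0 .
\end{equation}
Since $G\succ0$, the potential decreases strictly except at critical points. The goal is a nondegenerate minimum of $E_\rho$, with Hessian $G(x^*)$. Any other critical point is called \emph{spurious}. A critical point whose Hessian has a negative eigenvalue is a \emph{strict saddle}.

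\subsection{Tilt and roll}
Let $\z=(0,0,1)$. The \emph{tilt} $\beta\in[0,\pi]$ is the angle between the current and desired optical axes:
\[
\cos\beta=\z^\top R\z=\cos\theta+\kappa u_3^2 .
\]
Every rotation factors as $R=S\,\Exp(\phi\z)$, where $S$ is a rotation by $\beta$ about an axis orthogonal to $\z$ and $\phi$ is the \emph{roll}. Taking the trace gives
\begin{equation}\label{eq:roll}
1-\cos\theta=2-(1+\cos\beta)\cos^2(\phi/2).
\end{equation}

\subsection{Barriers and the attitude term}
Fix a depth floor $\zeta>0$ and constants $\delta,\mu>0$. For $h>0$, let $B(h)=(\delta-h)_+^3/(\delta^2h)$, as in~\cite{hafez2026}. This function is $C^2$, nonincreasing and zero for $h\ge\delta$, and both $B$ and $-B'$ diverge as $h\to0$. We consider three image regions:
\begin{itemize}
\item the \emph{plane}, with no margin;
\item a \emph{disc}, with the margin $X^2-\|s\|^2$;
\item a \emph{rectangle}, with the four margins $X\mp x$ and $Y\mp y$.
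\end{itemize}
Let $\Phi(s)$ be the sum of $B$ over the margins of $s$. The \emph{visible set} $K$ consists of the poses at which all image margins and all depth margins $Z_i-\zeta$ are positive. As in~\cite{hafez2026}, we assume that every margin exceeds $\delta$ at the goal. On $K$ define
\begin{equation}\label{eq:V}
U=E_\rho+\mu\sum_i\big(B(Z_i-\zeta)+\Phi(s_i)\big),\qquad V=U+\nu\,w(\psi),\qquad w(\psi)=(\cos\psi_1-\cos\psi)_+^3 .
\end{equation}
For the plane and the rectangle, $U$ is respectively the depth-only and the full barrier cost of~\cite{hafez2026}. In the \emph{attitude term} $\nu w$, the gain is $\nu\ge0$, the angle $\psi$ is either $\beta$ or $\theta$, and $\psi_1\in(0,\pi/2)$. This term vanishes for $\psi\le\psi_1$.

The function $V$ is $C^2$ and semialgebraic, and it equals $E_\rho$ near the goal. It diverges at $\partial K$ and as $\|T\|\to\infty$, so its sublevel sets are compact.

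\subsection{The test twist}
If every point moved with velocity $q_i-P_i$, every feature would move straight away from its desired position. That motion is not rigid. The next lemma gives a rigid motion whose image velocity differs from it by a term that is of order $\theta^2$, affine in the feature, and independent of the depth.

\begin{lemma}[Test twist]\label{lem:twist}
At any pose of $M$, along the twist
\begin{equation}\label{eq:twist}
v=T,\qquad \omega=\sin\theta\,u+\kappa u_3\,u\times\z,
\end{equation}
we have
\begin{align}
\dot Z_i&=Z_i\cos\beta-Z_i^*,\label{eq:Zdot}\\
\dot s_i&=k_ie_i+\kappa\Psi(s_i),\qquad \Psi(s)=(\bar u\bar u^\top-u_3^2I_2)s+2u_3\bar u,\label{eq:sdot}\\
\dot\kappa&=\sin^2\theta,\qquad \tfrac{d}{dt}\tfrac12\|T\|^2\ge\cos\theta\,\|T\|^2.\label{eq:Pdot}
\end{align}
Moreover $\|\Psi(s)\|^2\le1+\|s\|^2$.
\end{lemma}
\begin{proof}
Insert $T=P_i-Rq_i$ and $R=\cos\theta\,I+\sin\theta[u]_\times+\kappa uu^\top$ in~\eqref{eq:kin}. The terms in $\sin\theta$ cancel, and $(u\times\z)\times q_i=(u^\top q_i)\z-Z_iu$. Hence
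\[
\dot q_i=-P_i+\cos\theta\,q_i+\kappa\big[(u^\top q_i)(u-u_3\z)+u_3Z_iu\big].
\]
The third component is~\eqref{eq:Zdot}. The first two are $-Z_i^*s_i^*+Z_i[\cos\theta\,s_i+\kappa(\bar u^\top s_i+2u_3)\bar u]$. Subtracting $\dot Z_is_i$ and dividing by $Z_i$ gives~\eqref{eq:sdot}. For~\eqref{eq:Pdot}, use $u^\top\omega=\sin\theta$ and $T^\top RT=\cos\theta\|T\|^2+\kappa(u^\top T)^2$.

In image axes with $\bar u=(a,0)$, we have $\Psi(s)=\big((a^2-u_3^2)x+2au_3,\,-u_3^2y\big)$. Since $(a^2-u_3^2)^2+(2au_3)^2=1$, the square of the first component is at most $1+x^2$.
\end{proof}

An active depth barrier has $Z_i<Z_i^*$, and then $\dot Z_i<0$ by~\eqref{eq:Zdot}. The depth barrier is therefore nondecreasing along the test twist. Consequently every critical point of $E_\rho$, or of $U$ for the plane, satisfies
\begin{equation}\label{eq:master}
0\ge\sum_ik_i\|e_i\|^2+\kappa\sum_ie_i^\top\Psi(s_i)+\rho\big[(1-\kappa)\|T\|^2+\kappa(2-\kappa)\big].
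\end{equation}
If $\kappa=0$, this forces $T=0$. So $\kappa>0$ at every spurious critical point of these two potentials.

\section{Weight Thresholds}\label{sec:threshold}
\subsection{Bounded tilt}
For $\zeta>0$ and $\gamma\in(0,1)$, let
\begin{equation}\label{eq:rhostar}
\begin{gathered}
A_1=\sum_i\|s_i^*\|^2\Big(\frac{Z_i^*}{\zeta}+\|m_i^*\|+\frac14\Big),\qquad A_2=\sum_i\frac{\|s_i^*\|^2}{Z_i^*},\\
\rho_*(\zeta,\gamma)=\frac{A_1+\sqrt{A_1^2+(1+1/\gamma)A_2^2}}{2(1+\gamma)} .
\end{gathered}
\end{equation}

\begin{theorem}[Threshold for bounded tilt]\label{thm:tilt}
Let $F$ be either $E_\rho$, or $V$ for the plane or a disc with $\psi=\beta$. If $\rho>\rho_*(\zeta,\gamma)$, then at every spurious critical point of $F$ with $\cos\beta\ge\gamma$ and all $Z_i\ge\zeta$, the second derivative of $F$ in the roll is negative. In particular, the point is a strict saddle.
\end{theorem}
\begin{proof}
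Let $(T,S\,\Exp(\phi\z))$ be a critical point in this region with $\partial_\phi^2F\ge0$. We show that it is the goal. The pose $(T,S)$ has the same depths; call its features $\hat s_i$. If $Q$ is the planar rotation by $\phi$, then $s_i=Q^\top\hat s_i$ and $\|e_i\|=\|\hat s_i-Qs_i^*\|$. Put
\[
\chi=\sin^2(\phi/2),\qquad d_i=\tfrac12(Qs_i^*-s_i^*),\qquad a_i=\hat s_i-\tfrac12(Qs_i^*+s_i^*).
\]
Then $\hat s_i-Qs_i^*=a_i-d_i$, $\hat s_i-s_i^*=a_i+d_i$ and $\|d_i\|^2=\chi\|s_i^*\|^2$.

\emph{Step 1: the roll.} The barriers and the attitude term do not depend on $\phi$. By~\eqref{eq:roll}, $F$ is therefore an affine function of $(\cos\phi,\sin\phi)$ for fixed $T$ and $S$. A stationary point of such a function with nonnegative second derivative is a global minimum over $\phi$. Comparing with zero roll gives
\begin{equation}\label{eq:step1}
\rho(1+\cos\beta)\chi\le2\sum_ia_i^\top d_i\le\sum_ik_i\|a_i\|^2+\chi\sum_i\|s_i^*\|^2/k_i .
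\end{equation}

\emph{Step 2: translation and tilt.} Hold $\phi$ fixed and move $(T,S)$ along its own test twist. The axis of $S$ is $(\hat u,0)$ for a unit vector $\hat u\in\R^2$. By~\eqref{eq:twist}, $S$ keeps this axis and $\dot\beta=\sin\beta$. By~\eqref{eq:sdot},
\[
\dot{\hat s}_i=k_i(\hat s_i-s_i^*)+(1-\cos\beta)(\hat u^\top\hat s_i)\hat u .
\]
An active disc barrier has $\|\hat s_i\|>\|s_i^*\|$, and then $\hat s_i^\top\dot{\hat s}_i\ge0$. So the disc barrier is nondecreasing, as are the depth barrier and the attitude term. The image cost of point $i$ has derivative
\begin{align*}
(a_i-d_i)^\top\dot{\hat s}_i&=k_i(\|a_i\|^2-\|d_i\|^2)+(1-\cos\beta)(\hat u^\top\hat s_i)(\hat u^\top\hat s_i-\hat u^\top Qs_i^*)\\
&\ge k_i\|a_i\|^2-\chi k_i\|s_i^*\|^2-\tfrac14(1-\cos\beta)\|s_i^*\|^2 .
\end{align*}
By~\eqref{eq:roll} and~\eqref{eq:Pdot}, $\dot P\ge\cos\beta\|T\|^2+(1-\chi)\sin^2\beta$.

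\emph{Step 3: combination.} Add these bounds, use $\dot F=0$, and eliminate $\sum_ik_i\|a_i\|^2$ by~\eqref{eq:step1}. The result is
\begin{equation}\label{eq:convex}
0\ge(1-\chi)H_0+\chi H_1,
\end{equation}
where
\begin{align*}
H_0&=\rho\cos\beta\|T\|^2+(1-\cos\beta)\big[\rho(1+\cos\beta)-\sigma/4\big],\\
H_1&=\rho\cos\beta\|T\|^2+\rho(1+\cos\beta)-\sum_i\Big(k_i+\frac1{k_i}+\frac{1-\cos\beta}4\Big)\|s_i^*\|^2 .
\end{align*}
From $\zeta\le Z_i\le\|P_i\|+\|T\|$ we get $k_i\le Z_i^*/\zeta$ and $1/k_i\le\|m_i^*\|+\|T\|/Z_i^*$. Hence
\[
H_1\ge(1+\gamma)\rho-A_1+\gamma\rho\|T\|^2-A_2\|T\|\ge(1+\gamma)\rho-A_1-\frac{A_2^2}{4\gamma\rho}>0,
\]
the last inequality being equivalent to $\rho>\rho_*$. It also gives $(1+\gamma)\rho>A_1\ge\sigma/4$, so $H_0\ge0$, with equality only if $T=0$ and $\beta=0$. Now~\eqref{eq:convex} forces $\chi=0$ and $H_0=0$, which is the goal.
\end{proof}

The threshold does not depend on the radius of the disc, on $\delta$ or on the gains $\mu,\nu$. For a target that shrinks about the optical axis, it tends to zero like $\sigma$. The closed form of~\cite[Prop.~5]{hafez2026} is never below $2n$.

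\subsection{Bounded features}
The region used in~\cite[Thm.~1]{hafez2026} bounds the features rather than the tilt. There the test twist makes the depth floor unnecessary.

\begin{proposition}[Threshold for bounded features]\label{prop:bounded}
A spurious critical point of $E_\rho$ with $\|s_i\|\le b$ and $\|e_i\|\le\eta$ for all $i$ is a strict saddle with $\theta>\pi/2$, provided that
\[
\rho>\rho_b=n(1+b^2)\big(1+b^2+\eta\sqrt{2+6b^2}\big).
\]
\end{proposition}
\begin{proof}
If $0<\kappa\le1$, then~\eqref{eq:master} and the bound on $\Psi$ give $\rho\le n\eta\sqrt{1+b^2}\le\rho_b$. So $\theta>\pi/2$.

Along $t\mapsto(T,R\,\Exp(tu))$ we have
\[
\dot s_i=-\Pi(s_i)(u\times m_i),\qquad \ddot s_i=(u^\top m_i)\Pi(s_i)u-2(\dot Z_i/Z_i)\dot s_i,\qquad|\dot Z_i/Z_i|\le b .
\]
The matrix $\Pi(s_i)$ has norm $\|m_i\|$ and annihilates $m_i$. Hence $\|\dot s_i\|\le1+b^2$ and $\|\ddot s_i\|\le(1+b^2)(\frac12+2b)$. The first derivative of $E_\rho$ vanishes, so $\rho\sin\theta\le n\eta(1+b^2)$. If the second derivative were nonnegative, then
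\[
\rho|\cos\theta|\le n(1+b^2)\big(1+b^2+\eta(\tfrac12+2b)\big).
\]
The triangle inequality in $\R^2$ and $1+(\frac12+2b)^2\le2+6b^2$ would then give $\rho\le\rho_b$.
\end{proof}

For the square image of half-width $b/\sqrt2$, the closed form of~\cite[Prop.~5]{hafez2026} is the largest of three terms. One of them is at least $n(\Lambda_\omega^2+\eta\Lambda_\omega\sqrt{2+6b^2})$, with the same error bound $\eta$ and $\Lambda_\omega^2=(1+b^2)(2+b^2)$. That term alone exceeds $\rho_b$.

\section{Region of Attraction in Closed Form}\label{sec:roa}
\subsection{Convergence theorem}
The escape level of~\cite{hafez2026} is
\[
c_{\rm esc}(\rho)=\min_i\inf_{R\in\SO}\Big[\tfrac12\sum_{j\ne i}\|s_j(P_i,R)-s_j^*\|^2+\rho P(P_i,R)\Big]\ \ge\ \tfrac12\rho\min_i\|P_i\|^2 .
\]
By~\cite[Lemma~5]{hafez2026}, the set $\{x\in M:E_\rho\le c\}$ is compact for $c<c_{\rm esc}(\rho)$. Define
\begin{equation}\label{eq:levels}
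\begin{gathered}
N=n+\sigma,\qquad k=\min_i\frac{Z_i^*}{\|P_i\|+\sqrt2},\qquad\rho_1=\frac{2\sigma}k,\\
c_1=\tfrac18\big(\sqrt{N+8\rho}-\sqrt N\big)^2,\qquad c_2=2\rho-\tfrac12\max\{\sigma,\ n\rho_1/\rho\}.
\end{gathered}
\end{equation}
Let $c_*(\rho)=c_1$ for $\rho<\rho_1$, and $c_*(\rho)=\max\{c_1,c_2\}$ for $\rho\ge\rho_1$.

\begin{theorem}[Closed-form region of attraction]\label{thm:roa}
For every geometry and every $\rho>0$, with $U$ the depth-only barrier cost:
\begin{enumerate}
\item[(i)] every spurious critical point of $E_\rho$ in $M$, and of $U$ in $K$, satisfies $E_\rho\ge c_*(\rho)$;
\item[(ii)] under the law of $E_\rho$, every trajectory that starts with $E_\rho<\min\{c_*,c_{\rm esc}\}$ exists for all $t\ge0$ and converges to the goal;
\item[(iii)] under the law of $U$, the same holds for every start with $U<c_*$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take a spurious critical point, so that $\kappa>0$. Write $E$ for the value of $E_\rho$ there, and
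\[
\Delta=2\rho-E,\qquad\Gamma=\rho(2-\kappa)=\Delta+\tfrac12\|e\|^2+\tfrac12\rho\|T\|^2\ge0 .
\]
The last term of~\eqref{eq:master} equals $\kappa\Delta+\frac12\kappa\|e\|^2+\frac12\Gamma\|T\|^2$. Thus
\begin{equation}\label{eq:master2}
0\ge W+\kappa\Big[\Delta+\tfrac12\|e\|^2+\sum_ie_i^\top\Psi(s_i)\Big],\qquad W=\sum_ik_i\|e_i\|^2+\tfrac12\Gamma\|T\|^2\ge0 .
\end{equation}
Since $\Psi$ is affine,
\begin{equation}\label{eq:split}
e_i^\top\Psi(s_i)=(\bar u^\top e_i)^2-u_3^2\|e_i\|^2+e_i^\top\Psi(s_i^*).
\end{equation}

\emph{The level $c_1$.} By~\eqref{eq:split} and the bound on $\Psi$, $\sum_ie_i^\top\Psi(s_i)\ge-\|e\|^2-\sqrt N\|e\|$. So~\eqref{eq:master2} gives $\Delta\le\frac12\|e\|^2+\sqrt N\|e\|$. With $\|e\|^2\le2E$ we obtain $2\rho\le2E+\sqrt{2NE}$, that is, $E\ge c_1$.

\emph{The level $c_2$.} Let $\rho\ge\rho_1$ and suppose $E<c_2$. Then $\Delta>\sigma/2$ and $\rho\Delta>n\rho_1/2$, so
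\begin{equation}\label{eq:Gamma}
\Gamma>\tfrac12\|e\|^2,\qquad\rho\Gamma\ge\tfrac12\rho_1(n+\|e\|^2)=\sigma(n+\|e\|^2)/k .
\end{equation}
The matrix $\bar u\bar u^\top-u_3^2I_2$ has norm at most $1$, and $(\bar u^\top e_i)^2+2u_3\bar u^\top e_i\ge-u_3^2$. Hence~\eqref{eq:split} gives
\[
e_i^\top\Psi(s_i)\ge-u_3^2(1+\|e_i\|^2)-\tfrac12\|e_i\|^2-\tfrac12\|s_i^*\|^2 ,
\]
and~\eqref{eq:master2} yields
\begin{equation}\label{eq:final}
W+\kappa(\Delta-\sigma/2)\le\kappa u_3^2(n+\|e\|^2).
\end{equation}

We claim that $W\ge k\|e\|^2$. If $\|T\|\le\sqrt2$, then every $k_i\ge k$. Otherwise $W\ge\Gamma>\frac12\|e\|^2$, and $k<\frac12$ because some $Z_i^*\le1$. So the left side of~\eqref{eq:final} exceeds $k\|e\|^2$.

To bound the right side, use the roll twist $(0,\z)$. It fixes the depths and gives $\dot s_i=Js_i$, with $J(x,y)=(y,-x)$. Since $e_i^\top Js_i=e_i^\top Js_i^*$, stationarity implies $\rho\sin\theta\,|u_3|\le\sqrt\sigma\|e\|$. As $\rho^2\sin^2\theta=\rho\kappa\Gamma$, we get from~\eqref{eq:Gamma}
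\[
\kappa u_3^2(n+\|e\|^2)\le\frac{\sigma(n+\|e\|^2)}{\rho\Gamma}\|e\|^2\le k\|e\|^2 .
\]
This contradicts~\eqref{eq:final} and proves (i).

In (ii) and (iii), the sublevel set at the initial value is compact and forward invariant. By (i) and $U\ge E_\rho$, its only critical point is the goal. LaSalle's principle gives convergence, as in~\cite[Thm.~3]{hafez2026}.
\end{proof}

\subsection{Values for the benchmarks}
The landmarks of Case~1a of~\cite{colotti2024}, as listed in~\cite{sampled2026}, are
\[
(0.66,-0.43,2.49),\quad(1.66,-0.43,2.49),\quad(1.28,-0.81,2.49),\quad(0.97,-1.31,2.18).
\]
After division by the mean depth $2.4125$, they give $\sigma<1.504$, $1/k<2.814$ and $\rho_1<8.47$. Hence $c_*(10)>18.3$. At this weight, the level certified in~\cite{hafez2026} is $8.31$ and the escape level is below $9.4$. Theorem~\ref{thm:roa} thus covers every level below the escape level, and with the depth barrier it more than doubles the certified level.

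All five benchmarks of~\cite{hafez2026} have four points with $Z_i^*\ge0.9$, within $50.1^\circ$ of the optical axis. This gives $\sigma<5.73$ and $\rho_1<36$. So $c_*(100)>197$, above all five escape levels reported at that weight, where no sublevel set had been certified.

For Case~1a with $\zeta=1/4$, we have $A_1<8.11$ and $A_2<1.534$, so $\rho_*<5.55$ for tilts up to $60^\circ$. On the visible region of~\cite[Table~II]{hafez2026}, Proposition~\ref{prop:bounded} gives $\rho_b<98$ in place of $404$.

\section{Almost-Global Convergence with Visibility}\label{sec:global}
\subsection{Poses in translational balance}
The attitude term does not depend on $T$. Whatever its gain, every critical point of $V$ therefore lies in
\[
\mathcal C=\{x\in K:\ \partial U/\partial T=0\}.
\]

\begin{lemma}[Compactness]\label{lem:compact}
For each of the three image regions and every $\rho>0$, $\mathcal C$ is a compact subset of $K$.
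\end{lemma}
\begin{proof}
Put $\tau=-R^\top T$ and $D=\max_i\|P_i\|$, so that $q_i=R^\top P_i+\tau$. On $\mathcal C$, the derivatives in $\tau_1$ and $\tau_3$ give
\begin{align}
\rho\tau_1&=\sum_i\big(x_i^*-x_i-\mu\,\partial_x\Phi(s_i)\big)/Z_i,\label{eq:lateral}\\
\rho\tau_3&=\sum_i\big(e_i+\mu\nabla\Phi(s_i)\big)^\top s_i/Z_i-\mu\sum_iB'(Z_i-\zeta).\label{eq:axial}
\end{align}
For each region, $x\,\partial_x\Phi\ge0$ and $y\,\partial_y\Phi\ge0$. If $\tau_1>D$, then all $x_i>0$, and~\eqref{eq:lateral} gives $\rho\tau_1\le\sum_i|x_i^*|/\zeta$. The same argument bounds $-\tau_1$ and $\pm\tau_2$.

Positive depths give $\tau_3>-D$. If $\tau_3\to\infty$ along a sequence in $\mathcal C$, then $Z_i\to\infty$ and $s_i\to0$. The right side of~\eqref{eq:axial} would tend to zero, which is impossible. So $T$ is bounded on $\mathcal C$. Since $Z_i>\zeta$, so are $Z_i$, $1/Z_i$ and $s_i$.

Now~\eqref{eq:axial} bounds each of the nonnegative quantities $\nabla\Phi(s_i)^\top s_i$ and $-B'(Z_i-\zeta)$. One of them diverges whenever a margin tends to zero. Hence the margins are bounded away from zero on $\mathcal C$, which is closed in $K$.
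\end{proof}

For a rectangle, let $h_0>0$ be the smallest image margin at the goal minus $\delta$, and put
\begin{equation}\label{eq:kappa0}
k_0=\min_{\mathcal C}\min_ik_i>0,\qquad\Lambda=\sqrt{1+X^2+Y^2},\qquad\kappa_0=\min\Big\{\frac12,\ \frac{k_0h_0}\Lambda,\ \frac{2k_0\rho}{n\Lambda^2}\Big\}.
\end{equation}
These constants do not depend on $\nu$ or $\psi_1$.

\subsection{Convergence theorem}
\begin{theorem}[Almost-global convergence]\label{thm:global}
Take any geometry and any barrier parameters for which all margins at the goal exceed $\delta$. Suppose that either
\begin{enumerate}
\item[(a)] the image region is the plane or a disc, $\psi=\beta$, and $\rho>\rho_*(\zeta,\cos\psi_1)$; or
\item[(b)] the image region is a rectangle, $\psi=\theta$, $\rho>0$, and $1-\cos\psi_1<\kappa_0$.
\end{enumerate}
Let $\nu>\nu_*$, the finite constant in~\eqref{eq:nustar}. Then every spurious critical point of $V$ in $K$ is a strict saddle. Under the law of $V$, every trajectory that starts in $K$ stays in $K$ for all $t\ge0$. The starts that converge to the goal form an open set whose complement in $K$ has measure zero.
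\end{theorem}
\begin{proof}
\emph{Step 1: small angles.} We find $\psi_0\in(\psi_1,\pi/2)$, independent of $\nu$, such that every spurious critical point with $\psi\le\psi_0$ is a strict saddle.

In case (a), continuity of $\rho_*$ gives such a $\psi_0$ with $\rho>\rho_*(\zeta,\cos\psi_0)$, and Theorem~\ref{thm:tilt} applies.

In case (b), let $1-\cos\psi_0=\kappa_0$. Take a critical point with $\kappa\le\kappa_0$ and move along the test twist. If the barrier of the margin $X-x_i$ is active, then $x_i-x_i^*>h_0$. By~\eqref{eq:sdot}, $\dot x_i\ge k_0h_0-\kappa\Lambda\ge0$. The other three sides behave in the same way, so the image barrier is nondecreasing. So are the depth barrier and, by~\eqref{eq:Pdot}, the attitude term. Hence~\eqref{eq:master} holds. With $k_0\|e_i\|^2-\kappa\Lambda\|e_i\|\ge-\kappa^2\Lambda^2/(4k_0)$, it gives
\[
0\ge\rho\big(\tfrac12\|T\|^2+\kappa\big)-\frac{n\Lambda^2\kappa^2}{4k_0}\ge\tfrac12\rho\big(\|T\|^2+\kappa\big).
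\]
The point is therefore the goal.

\emph{Step 2: large angles.} We have $w'>0$ on $[\psi_0,\pi)$ and $w''(\pi)=-3(1+\cos\psi_1)^2<0$. Let $U'$ and $U''$ be the derivatives of $U$ at $t=0$ along $t\mapsto(T,\Exp(ta)R)$. By Lemma~\ref{lem:compact}, the constant
\begin{equation}\label{eq:nustar}
\nu_*=\frac{\max_{x\in\mathcal C,\ \|a\|=1}\max\{|U'|,|U''|\}}{\min_{\psi_0\le\psi\le\pi}\max\{w'(\psi),-w''(\psi)\}}
\end{equation}
is finite. Take a critical point with $\psi\ge\psi_0$. In case (a), choose a unit vector $a\perp\z$ with $R\z=\Exp(\beta a)\z$. In case (b), choose $a=u$. Along the resulting curve the attitude term is $\nu w(\psi+t)$. For $\nu>\nu_*$, either $U'+\nu w'>0$ or $U''+\nu w''<0$. The first is impossible at a critical point, so the point is a strict saddle.

\emph{Step 3: trajectories.} A trajectory remains in a compact sublevel set of $V$, so it exists for all $t\ge0$ and stays in $K$. By the Appendix, it converges to a single critical point, and the starts whose limit is a strict saddle form a null set. All other starts converge to the goal. Their set is open because the goal is asymptotically stable.
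\end{proof}

The set $K$ is unbounded and contains every orientation, including views of the target from behind. For Case~1a with $\zeta=1/4$ and a disc, any $\rho\ge5.55$ is admissible with $\psi_1=60^\circ$. The law is then the plain hybrid law at every pose with tilt at most $60^\circ$ and margins at least $\delta$.

\section{Sharpness}\label{sec:sharp}
\subsection{The level and the weight}
\begin{proposition}[The level]\label{prop:level}
Under the law of $E_\rho$ or of $U$, some start with cost at most $2\rho+2\sigma$ does not converge to the goal. Under the law of $V$, some start in $K$ does not converge to the goal.
\end{proposition}
\begin{proof}
The loop $\phi\mapsto(0,\Exp(\phi\z))$, $0\le\phi\le2\pi$, is not contractible in $\R^3\times\SO$. If all its points converged, compactness and asymptotic stability would let the flow deform it into a small ball about the goal, a contradiction. On this loop $E_\rho=(\rho+\sigma)(1-\cos\phi)$, and the depth and disc barriers vanish. This proves the first claim for $E_\rho$, and for $U$ with the plane or a disc. \emph{The first claim is restricted to these cases}: a rectangle need not contain the rolled features. For the second claim, with any of the three regions, use the loop $(-\ell\z,\Exp(\phi\z))$, which lies in $K$ for large $\ell$.
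\end{proof}

For the depth-only barrier and $\rho\ge\rho_1$, the supremum of the levels whose sublevel sets converge therefore lies between $2\rho-\frac12\max\{\sigma,n\}$ and $2\rho+2\sigma$.

\begin{proposition}[The order of the weight]\label{prop:order}
Fix $\zeta,\gamma\in(0,1)$. There are $c>0$ and square targets of half-diagonal $\epsilon\to0$ such that, for $0<\rho\le c\,\rho_*(\zeta,\gamma)$, the cost $E_\rho$ has a spurious local minimum with $\cos\beta\ge\gamma$ and all $Z_i\ge\zeta$.
\end{proposition}
\begin{proof}
Choose $\alpha\in(0,\pi/4)$ with $\cos2\alpha>\gamma$. Take the points $\z\pm\epsilon a_j$, with $a_1=(\cos\alpha,0,\sin\alpha)$ and $a_2=(0,1,0)$. Let $s_0$ and $Z_0$ be the feature and depth of the centre $\z$. Uniformly on compact sets of poses with $Z_0>0$, the four image errors are
\[
s_0\pm\epsilon D_j+O(\epsilon^2),\qquad D_j=\Pi(s_0)R^\top a_j/Z_0-\Pi(0)a_j .
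\]
If $s_0=D_1=D_2=0$, then $R^\top a_1=(Z_0\cos\alpha,0,p_1)$ and $R^\top a_2=(0,Z_0,p_2)$ for some $p_1,p_2$. Orthonormality gives, in turn, $Z_0\le1$, $p_1\ne0$, $p_2=0$, $Z_0=1$ and $p_1=\pm\sin\alpha$. So there are exactly two such poses: the goal, and a pose $x^\circ$ of tilt $2\alpha$.

Fix a small closed ball about $x^\circ$ that excludes the goal and on which $\cos\beta>\gamma$ and $Z_0>\zeta$. For small $\epsilon$, all $Z_i>\zeta$ on the ball, and $E_\rho\ge c'\epsilon^2$ on its boundary for some $c'>0$. At the centre, $E_\rho=\rho P(x^\circ)+O(\epsilon^4)$. Since $\rho_*=O(\epsilon^2)$, the minimum over the ball is interior when $c$ is small enough.
\end{proof}

\subsection{Traps without the attitude term}
\begin{proposition}[Traps beyond $90^\circ$]\label{prop:behind}
Let $\beta_0\in(\pi/2,\pi)$ and $\zeta+\delta<1$. There is a square target for which, at all sufficiently large $\rho$, the depth-only cost $U$ has a spurious local minimum, with tilt tending to $\beta_0$ as $\rho\to\infty$. At these weights a nonempty open set of starts does not converge to the goal.
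\end{proposition}
\begin{proof}
Let $r_0=(\sin\beta_0,0,\cos\beta_0)$ and, for $a\ge0$, let $C=(-a,0,1)$ and $\ell=\zeta-r_0^\top C>0$. The vector $\ell C+\z$ is parallel to $r_0$ when
\[
\ell a|\cos\beta_0|=(\ell+1)\sin\beta_0 .
\]
The left side vanishes at $a=0$ and grows quadratically, while the right side is positive and affine. Fix a solution $a$. Take a square centred at $C$ and orthogonal to $r_0$, so small that all $Z_i^*>\zeta+\delta$.

Fix the optical axis $r=R\z$ near $r_0$. By~\eqref{eq:roll}, the minimum of $P$ over the poses of $\overline K=\{Z_i\ge\zeta\ \forall i\}$ with this axis is attained at a single pose. It equals
\[
\tfrac12\big(\zeta-\min_ir^\top P_i\big)^2+1-r^\top\z\ \ge\ f(r)+c\|r-r_0\|,\qquad f(r)=\tfrac12(\zeta-r^\top C)^2+1-r^\top\z,
\]
for some $c>0$, with equality at $r_0$. The gradient $-(\ell C+\z)$ of $f$ at $r_0$ is normal to the unit sphere, so $f(r)=f(r_0)+O(\|r-r_0\|^2)$. The minimising pose $x^\circ$ for $r_0$ is thus a strict local minimum of $P$ on $\overline K$.

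Take any small closed ball $\mathcal B$ about $x^\circ$. There is $p>P(x^\circ)$ with $P\ge p$ on $\partial\mathcal B\cap\overline K$. A slight retreat from $x^\circ$ gives $x'\in\mathcal B\cap K$ with $P(x')<p$. The function $U-\rho P$ is nonnegative and independent of $\rho$. For large $\rho$ we therefore have $U(x')<\rho p\le U$ on $\partial\mathcal B\cap K$. The set $\mathcal B\cap\{U<\rho p\}$ is then nonempty, open and forward invariant. It contains a local minimum because the sublevel sets of $U$ are compact.
\end{proof}

So Theorem~\ref{thm:tilt} fails, with any finite threshold, for every tilt bound above $90^\circ$. The last example shows why case (b) of Theorem~\ref{thm:global} penalises the whole rotation.

\begin{proposition}[A trap in a rectangular image]\label{prop:rect}
Take $P_{1,2}=(\pm4,0,1)$, the rectangle $X=5$, $Y=1$, and $\zeta+\delta<1$. For $\psi=\beta$, every $\nu\ge0$ and every $\rho\ge26$, a nonempty open set of starts does not converge to the goal under the law of $V$.
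\end{proposition}
\begin{proof}
On the open, forward invariant set $\{V<9\rho/2\}$ we have $\|T\|<3$. Hence $q_1^\top q_2=\|\z-T\|^2-16<0$, that is, $1+x_1x_2+y_1y_2<0$. Since $|y_i|<1$, the coordinate $x_1$ never vanishes on this set. The half-turn $(0,\Exp(\pi\z))$ has $V=64+2\rho<9\rho/2$ and $x_1=-4$, whereas $x_1^*=4$. No start near the half-turn can reach the goal.
\end{proof}

\section{Discussion}\label{sec:discussion}
\begin{table}[t]
\centering
\caption{Scope of the results. Each holds for any point geometry.}
\label{tab:status}
\begin{tabular}{llll}
\toprule
Result & Potential & Weight & Conclusion\\
\midrule
Thm.~\ref{thm:tilt} & $E_\rho$; $V$ (plane or disc, $\psi=\beta$) & $\rho>\rho_*$ & no spurious minimum with $\cos\beta\ge\gamma$, $Z_i\ge\zeta$\\
Prop.~\ref{prop:bounded} & $E_\rho$ & $\rho>\rho_b$ & no spurious minimum with $\|s_i\|\le b$, $\|e_i\|\le\eta$\\
Thm.~\ref{thm:roa}(ii) & $E_\rho$ & any & convergence below $\min\{c_*,c_{\rm esc}\}$\\
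Thm.~\ref{thm:roa}(iii) & $U$ (plane) & any & convergence below $c_*$\\
Thm.~\ref{thm:global}(a) & $V$ (plane or disc, $\psi=\beta$), $\nu>\nu_*$ & $\rho>\rho_*$ & convergence from almost all of $K$\\
Thm.~\ref{thm:global}(b) & $V$ (rectangle, $\psi=\theta$), small $\psi_1$, $\nu>\nu_*$ & any & convergence from almost all of $K$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph*{What is guaranteed} Table~\ref{tab:status} collects the statements. Theorem~\ref{thm:roa} concerns laws of~\cite{hafez2026} without modification; without a barrier, its region is still capped by the escape level. Theorem~\ref{thm:global} modifies the potential, and Propositions~\ref{prop:behind} and~\ref{prop:rect} show that raising the weight cannot replace the modification.

\paragraph*{The weight} The closed forms are conservative at small weights. For Case~1a, $c_*(1)\approx0.22$, while the interval search of~\cite{hafez2026} reaches $1.2567$. Likewise $\rho_*$ lies far above the fold at which the minimum of that target disappears. The threshold is optimal in order over a family of targets, not for each target.

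\paragraph*{Limitations} The constants $\nu_*$ and $\kappa_0$ involve extrema over $\mathcal C$, and we give no closed form for them. For a rectangle, $\psi_1$ may be small, so that the attitude term acts on most of $K$. A large gain can demand high velocities. Visibility here refers to the image region and the depth floor only. Occlusion, sampling, saturation, joint limits and calibration errors are not modelled.

\section{Conclusion}\label{sec:conclusion}
One test twist, together with the sinusoidal dependence of the cost on the roll, controls the critical points of the hybrid cost for arbitrary point targets. It proves the hypothesis of the region-of-attraction theorem below a closed-form level, which for the depth barrier and large weights is optimal up to an additive constant. Under the weight or angle condition of Theorem~\ref{thm:global}, an attitude term of sufficient gain extends convergence to almost all of the visible set. Closed forms for that gain and sharper levels at small weights remain open.

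\appendix[Convergence of Trajectories and Avoidance of Saddles]
We use two published results.

\emph{\L ojasiewicz inequality}~\cite{kurdyka1998,bolte2007}. If $f$ is $C^1$ and semialgebraic near $\bar x\in\R^d$, there are $C>0$ and $\alpha\in(0,1)$ with $|f-f(\bar x)|^\alpha\le C\|\nabla f\|$ near $\bar x$.

\emph{Centre-stable manifold theorem}~\cite[Thm.~III.7]{shub1987}. Let $\bar x$ be a fixed point of a $C^1$ local diffeomorphism whose derivative there has an eigenvalue of modulus greater than $1$. Then $\bar x$ has a neighbourhood such that all points whose forward orbits stay in it lie in a $C^1$ submanifold of positive codimension.

Let $\bar x\in K$ be an accumulation point of a trajectory of the law of $V$. Then $V$ decreases to $V(\bar x)$. If this value is attained, the trajectory is stationary. Otherwise, work in a rational chart near $\bar x$, where $V$ is semialgebraic and $G$ is comparable to the Euclidean metric. There $-\dot V\ge c\|\nabla V\|\|\dot x\|$, and the \L ojasiewicz inequality gives
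\[
-\frac d{dt}\big(V-V(\bar x)\big)^{1-\alpha}\ge c'\|\dot x\|
\]
with $c,c'>0$. Once the trajectory is close enough to $\bar x$, this bound on its length keeps it in the chart. It then has finite length and converges to $\bar x$, which must be an equilibrium.

The vector field~\eqref{eq:law} is $C^1$, so its time-one map $\varphi:K\to K$ is a $C^1$ diffeomorphism onto its image. At a critical point with Hessian $H$, we have $D\varphi=\exp(-\lambda G^{-1}H)$. The matrix $G^{-1}H$ is similar to $G^{-1/2}HG^{-1/2}$, so at a strict saddle $D\varphi$ has an eigenvalue greater than $1$. Cover the strict saddles by countably many of the open neighbourhoods given by the centre-stable manifold theorem, and call the corresponding submanifolds $\mathcal W_j$. A trajectory that converges to a strict saddle eventually stays in one of these neighbourhoods. Its start therefore lies in $\bigcup_{j}\bigcup_{l\ge0}\varphi^{-l}(\mathcal W_j)$, a countable union of null sets.

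\end{document}
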